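# A Short Proof of the Marginalization Theorem for Composed Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of (Jiroušek 2000) converts an arbitrary generating sequence of probability distributions into a sequence that generates the marginal with one variable removed. Its original proof rearranges the sequence inductively, using three preparatory results on the operator of composition. This paper proves the theorem directly from the definitions and needs none of the three. Both sequences are written as products of conditional distributions, and a one-line identity turns the first product into the second. The theorem is obtained in full: the sequence need not be perfect, and the distributions may take the value zero.

## 1 INTRODUCTION

A compositional model (Jiroušek 1997) specifies a multidimensional distribution by an ordered list of low-dimensional ones. To compute with such models, one wants to express their marginals in the same form. Theorems 3 and 4 of (Jiroušek 2000) do this for the removal of one variable, changing only those members of the list in which the variable occurs.

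The original proof rests on a rule for exchanging two distributions, a rule for inserting a marginal, and a substitute for associativity (Lemma 2, Lemma 3 and Theorem 1 of that paper). The first is imported from earlier work, and the last takes a long computation. An induction then applies all three to reorder and regroup the sequence.

These rules are needed because composition is neither commutative nor associative. Multiplication is both, so we work with the product that the sequence defines. The factors free of the eliminated variable can then be ignored. For each remaining factor we must find one denominator, and it can be read off from the fact that a composition has its left operand as a marginal. The resulting step is a form of the *arc reversal* used in influence diagrams (Olmsted 1983, Shachter 1986). That idea and the theorem itself are due to the authors cited; the contribution here is the direct proof.

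The next two sections give the definitions and their two immediate consequences. The fourth section states and proves the theorem. No result from the literature is used in the proof.

## 2 NOTATION AND BASIC PROPERTIES

We consider finitely many variables $X_i$, each with finitely many values. A distribution *on* $K$ is a probability distribution of $(X_i)_{i\in K}$. For such a distribution $P$ and any set $L$, we write $P^{(L)}$ for its marginal on $K\cap L$, with $P^{(\emptyset)}=1$, and $P^{[\ell]}$ for its marginal on $K\setminus\{\ell\}$. A distribution vanishes wherever one of its marginals does. We put $0/0=0$.

Let $P$ and $P'$ be distributions on $K$ and $K'$. Their *composition*

$$P\triangleright P'=P\,\frac{P'}{P'^{(K)}}$$

is defined when $P$ vanishes wherever $P'^{(K)}$ does. It is a distribution on $K\cup K'$, and

$$(P\triangleright P')^{(K)}=P. \tag{1}$$

Indeed, where $P'^{(K)}>0$ the fraction sums to one over the variables indexed by $K'\setminus K$, and elsewhere $P=0$.

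The statement of the theorem involves one more operator:

$$P\otimes_L P'=(AP)\triangleright P',\qquad\text{where } A=P'^{(L\setminus K)}. \tag{2}$$

The auxiliary distribution $A$ has no variable in common with $P$. Hence $AP$ is a distribution on $K\cup(K'\cap L)$, and $P\otimes_L P'$ is a distribution on $K\cup K'$.

As in (Jiroušek 2000), all compositions occurring in a statement are assumed to be defined. Positivity is not assumed.

## 3 GENERATING SEQUENCES

Let $P_1,\ldots,P_n$ be distributions on $K_1,\ldots,K_n$, and put $U_j=K_1\cup\ldots\cup K_j$, with $U_0=\emptyset$. The sequence *generates* the distribution obtained by composing its members from left to right. When $P_j$ is attached, the left operand is a distribution on $U_{j-1}$. The definition of $\triangleright$ therefore gives

$$P_1\triangleright\ldots\triangleright P_n=p_1\cdots p_n,\qquad\text{where } p_j=\frac{P_j}{P_j^{(U_{j-1})}}. \tag{3}$$

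## 4 MARGINALIZATION

The two assertions below are Theorems 3 and 4 of (Jiroušek 2000). We have only given the names $R_k$ to the iterated $\otimes$-compositions that appear there.

**Theorem 1** *Let $P_1,\ldots,P_n$ be a generating sequence, let $\ell\in U_n$, and let $i_1<\ldots<i_m$ be all the indices $j$ with $\ell\in K_j$. Put $L_j=U_j\setminus\{\ell\}$ and*

$$R_1=P_{i_1},\qquad R_k=R_{k-1}\otimes_{L_{i_k-1}}P_{i_k}\quad(k=2,\ldots,m).$$

*Define $Q_j=P_j$ if $\ell\notin K_j$, $\;Q_{i_k}=R_k^{[\ell]}$ for $k=1,\ldots,m$, and $Q_{n+1}=R_m$. Then*

$$P_1\triangleright\ldots\triangleright P_n=Q_1\triangleright\ldots\triangleright Q_n\triangleright Q_{n+1}.$$

*Proof.* For $j\le n$, the index set of $Q_j$ lies between $K_j\setminus\{\ell\}$ and $L_j$, so the index sets of $Q_1,\ldots,Q_j$ have union $L_j$. By (3), the assertion reads

$$p_1\cdots p_n=q_1\cdots q_n\,c_m,\qquad\text{where } q_j=\frac{Q_j}{Q_j^{(L_{j-1})}},\quad c_k=\frac{R_k}{R_k^{[\ell]}}.$$

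If $\ell\notin K_j$, then $p_j=q_j$. So let $j=i_k$. Cancelling $Q_j=R_k^{[\ell]}$ gives

$$q_jc_k=\frac{R_k}{R_k^{(L_{j-1})}};$$

where the cancelled factor vanishes, $R_k=0$ and both sides are zero. For $k=1$ we have $R_1=P_j$ and $L_{j-1}=U_{j-1}$, so this says $q_{i_1}c_1=p_{i_1}$.

For $k\ge2$, write $R_k=(AR_{k-1})\triangleright P_j$ as in (2). The index set $M$ of $R_{k-1}$ satisfies $\ell\in M\subseteq U_{j-1}$, so the left operand $AR_{k-1}$ is a distribution on

$$M\cup(K_j\cap L_{j-1})=(M\cup K_j)\cap U_{j-1}.$$

Thus $R_k=AR_{k-1}p_j$ by the definition of $\triangleright$, and $R_k^{(U_{j-1})}=AR_{k-1}$ by (1). To pass from this marginal to $R_k^{(L_{j-1})}$ we sum out $X_\ell$, on which $A$ does not depend. Therefore

$$q_jc_k=\frac{R_k}{R_k^{(L_{j-1})}}=\frac{A\,R_{k-1}\,p_j}{A\,R_{k-1}^{[\ell]}}=c_{k-1}p_j. \tag{4}$$

The last equality holds also where $A=0$, because $A$ is a marginal of $P_j$ and so $p_j=0$ there.

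Starting from $p_{i_1}=q_{i_1}c_1$ and substituting (4) for $k=2,\ldots,m$, we obtain

$$p_{i_1}p_{i_2}\cdots p_{i_m}=q_{i_1}\,c_1\,p_{i_2}\cdots p_{i_m}=\ldots=q_{i_1}q_{i_2}\cdots q_{i_m}\,c_m.$$

Multiplying by the remaining factors $p_j=q_j$ gives the assertion. $\square$

**Theorem 2** *In the setting of Theorem 1,*

$$(P_1\triangleright\ldots\triangleright P_n)^{[\ell]}=Q_1\triangleright\ldots\triangleright Q_n.$$

*Proof.* The right-hand side is a distribution on $U_n\setminus\{\ell\}$. Apply (1) to the last composition in Theorem 1. $\square$

As an illustration, take the example of (Jiroušek 2000), in which $X_1$ is removed from

$$P_1(X_1,X_3)\triangleright P_2(X_2)\triangleright P_3(X_1,X_2,X_3,X_4).$$

Here $q_1=P_1(X_3)$, $q_2=P_2(X_2)$ and $c_1=P_1(X_1|X_3)$, and (4) becomes

$$q_3c_2=P_1(X_1|X_3)\,P_3(X_4|X_1,X_2,X_3).$$

Summing over $X_1$ leaves $q_3$ on the left. The required marginal is therefore

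$$q_1q_2q_3=P_1(X_3)\,P_2(X_2)\sum_{x}P_1(X_1=x|X_3)\,P_3(X_4|X_1=x,X_2,X_3).$$

## 5 CONCLUSIONS

Apart from its definition, the only property of composition needed for the marginalization theorem is (1). The exchange, insertion and associativity rules are neither cited nor reproved, and no intermediate generating sequence is formed. We end with two comments.

The first concerns the scope of the argument. The auxiliary distribution $A$ cancels in (4), as it does in the original proof of the associativity rule. It may thus be replaced by any distribution of the same variables that is positive wherever $P_j$ is. This covers the freedom of choice pointed out in (Jiroušek 2000). The same proof also removes a nonempty set $D\subseteq U_n$ of variables in one pass. Let $i_1,\ldots,i_m$ list the indices $j$ with $K_j\cap D\ne\emptyset$, put $L_j=U_j\setminus D$, and read $[\ell]$ as summation over the variables indexed by $D$ that are present. The relation $\ell\in M$ is then replaced by $D\cap U_{j-1}\subseteq M$, and the computations are unchanged.

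The second concerns related work. Identity (4) is Bayes' formula: it moves the conditional distribution of $X_\ell$ past the next factor that depends on $X_\ell$. Successive arc reversals eliminate a node of a Bayesian network in the same way; see (Butz et al. 2024) for a recent treatment. For compositional models, marginalization algorithms are developed in (Bína and Jiroušek 2006), more general compositional expressions are treated in (Malvestuto 2015), and the theory is surveyed in (Jiroušek 2011, Bína et al. 2021). We know of no earlier proof of the theorem simpler than the original one. We have not been able to examine the full texts of these later papers, however, so the detailed comparison made here is with (Jiroušek 2000).
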